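# A Short Proof of the Yu–Tan Bound on the Average Distance of a Binary Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** A question of Ahlswede and Katona (1977) asks how small the average Hamming distance of a binary code of length $n$ and size $M$ can be. For densities $a=M/2^n\le 1/2$, Yu and Tan (2019) obtained the lower bound $n/2-\varphi(a)$, where $\varphi(a)=1/\sqrt a-1$ if $a\le 1/4$ and $\varphi(a)=1/(4a)$ otherwise. Their argument combines linear programming duality with asymptotic estimates for Krawtchouk polynomials. We prove the same bound, for every $n$ and every $1\le M\le 2^{n-1}$, by comparing two values of one polynomial with nonnegative coefficients. The proof takes a few lines and uses no outside result. It also supplies an explicit solution of the Fu–Wei–Yeung dual program that is feasible at every length $n\ge2$. For fixed $0<a\le1/2$, we show that this solution is asymptotically optimal, which recovers Yu and Tan's formula for the limiting value of the program.

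## I. Introduction

Let $A\subseteq\{-1,1\}^n$ be a code with $M\geq 1$ codewords and density $a:=M/2^n$. Its average distance $D(A)$ is the expected Hamming distance between two codewords drawn independently and uniformly. Ahlswede and Katona [1] asked for the least value of $D(A)$ given $n$ and $M$. Ahlswede and Althöfer [2] treated the asymptotics at exponentially small densities, and Mounits [3] treated sizes linear in $n$. For large codes, following work of Althöfer and Sillke [4], Fu, Wei, and Yeung [5] set up a linear program and deduced that
$$
D(A)\ge \frac n2-\frac1{4a}\qquad\text{for } a\le \frac12. \tag{1}
$$
Yu and Tan [6] found a better solution to the dual program. For $a\le1/4$ it replaces $\frac1{4a}$ by $\frac1{\sqrt a}-1$. They also showed that, for fixed $a\le 1/2$, the program yields nothing better as $n\to\infty$.

Other methods have since given sharper estimates. Yu [7] improved the bound for a range of densities and proved that Hamming balls are asymptotically optimal at all sufficiently small fixed densities. Fang and Huang [8] proved that subcubes are optimal at $a=1/8$, and Ky [9] extended their method to other densities.

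The aim of this paper is a simple proof of the Yu–Tan bound. The dual distance enumerator of $A$ is a polynomial with nonnegative coefficients that begins $1+(n-2D(A))z$. It equals $1/a$ at $z=1$, and it is nonnegative on $[-1,1]$. We observe that these facts alone imply the bound.

The ingredients are known. The properties of the enumerator are classical [10]. Bounding all Fourier levels above the first by the multiplier of the second is a standard step in the study of noise stability [11]. Kalai's proof of Arrow's theorem [12] uses a related truncation at a negative correlation. The closest precedent is in Yu and Tan's own paper [6, Section V], where they insert their theorem into the truncated expansion to bound noise stability. We run that implication backwards, at a negative correlation, using only that a probability is nonnegative. To our knowledge, this deduction has not been recorded before.

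Section II fixes notation and recalls the linear program. Section III states the bound and its optimality within that program, and compares the available proofs. Section IV restates the bound for Fourier weights. **The entire proof of the bound is in Appendix A**, which does not depend on Section II. Appendix B proves optimality.

## II. Background

### A. Definitions

Write $[m:n]:=\{m,\dots,n\}$, and let $d_{\mathrm H}$ be the Hamming distance. Let $\mathbf X,\mathbf Y$ be independent and uniform on $A$, so that $D(A)=\mathbb E\,d_{\mathrm H}(\mathbf X,\mathbf Y)$. The *dual distance enumerator* of $A$ is the polynomial
$$
\Pi(z):=\mathbb E\prod_{j=1}^n(1+zX_jY_j)=\sum_{i=0}^nQ_iz^i .
$$
Its coefficients $Q_0,\dots,Q_n$ form the *dual distance distribution*.

For $f:\{-1,1\}^n\to\{-1,1\}$ and $S\subseteq[1:n]$, put $\hat f_S:=2^{-n}\sum_{\mathbf x}f(\mathbf x)\prod_{j\in S}x_j$. The *degree-$m$ Fourier weight* of $f$ is $\mathbf W_m:=\sum_{|S|=m}\hat f_S^{\,2}$.

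### B. The Fu–Wei–Yeung Linear Program

This subsection is needed only for the optimality statement. Let $n\ge2$. Define the Krawtchouk values $K_k(i)$, for $i,k\in[0:n]$, by
$$
\sum_{k=0}^nK_k(i)\,y^{n-k}z^k=(y-z)^i(y+z)^{n-i}. \tag{2}
$$
In particular, $K_0(i)=1$. The following problems come from [5]. In the first, $u_i$ stands in for $Q_i$.

**Problem 1 (Primal).** Let $\Lambda(n;a)$ be the infimum of $\sum_{i=2}^nu_i$ over real vectors $(u_0,\dots,u_n)$ satisfying
$$
u_0=1,\qquad u_i\ge0\ \ (i\in[2:n]),\qquad \sum_{i=0}^nu_i=\frac1a,\qquad \sum_{i=0}^nu_iK_k(i)\ge0\ \ (k\in[1:n]).
$$

**Problem 2 (Dual).** Let $\overline\Lambda(n;a)$ be the supremum of
$$
L(\mathbf x):=-\sum_{k=1}^n\Big[K_k(0)+\Big(\frac1a-1\Big)K_k(1)\Big]x_k
$$
over $x_1,\dots,x_n\ge0$ satisfying $\sum_{k=1}^n[K_k(i)-K_k(1)]x_k\le1$ for all $i\in[2:n]$.

If $\mathbf u$ and $\mathbf x$ are feasible, then substituting $u_1=\frac1a-1-\sum_{i\ge2}u_i$ gives
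$$
0\le\sum_{k=1}^nx_k\sum_{i=0}^nu_iK_k(i)\le -L(\mathbf x)+\sum_{i=2}^nu_i. \tag{3}
$$
This is weak duality, $\overline\Lambda(n;a)\le\Lambda(n;a)$.

## III. The Improved Linear Programming Bound

### A. The Bound and Its Optimality

The following is the main theorem of [6].

**Theorem 1 (Yu–Tan Bound [6, Theorem 2]).** *Let $n\ge1$, $1\le M\le2^{n-1}$, and $a=M/2^n$. Every $A\subseteq\{-1,1\}^n$ of size $M$ satisfies*
$$
D(A)\ge\frac n2-\varphi(a),\qquad\text{where}\quad
\varphi(a):=\begin{cases}\dfrac1{\sqrt a}-1,&0<a\le\frac14,\\[2mm] \dfrac1{4a},&\frac14<a\le\frac12.\end{cases}
$$

Appendix A proves this by comparing $\Pi(1)$ with $\Pi(-\rho)$, where
$$
\rho:=\begin{cases}\dfrac{\sqrt a}{1-\sqrt a},&0<a\le\frac14,\\[2mm] 1,&\frac14<a\le\frac12.\end{cases} \tag{4}
$$
The comparison requires $\rho\le1$, which explains why the formula for $\varphi$ changes at $a=1/4$.

Although the proof does not use the linear program, it corresponds to the dual vector
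$$
x_k^\circ:=\frac{(1+\rho)^k(1-\rho)^{n-k}}{2^n\rho(1+\rho)},\qquad k\in[1:n], \tag{5}
$$
with the convention $0^0=1$. At $\rho=1$ this is the vector $(0,\dots,0,\frac12)$ from which Fu, Wei, and Yeung obtained (1). The objective value that matches Theorem 1 is
$$
\theta(a):=\frac1a-1-2\varphi(a)=\begin{cases}\dfrac{(1-\sqrt a)^2}{a},&0<a\le\frac14,\\[2mm] \dfrac1{2a}-1,&\frac14<a\le\frac12.\end{cases}
$$

**Theorem 2 (Asymptotic Optimality).** *Let $0<a\le1/2$ and $n\ge2$.*

1. *The vector $\mathbf x^\circ$ given by (4) and (5) is feasible for Problem 2, and $\overline\Lambda(n;a)\ge L(\mathbf x^\circ)\ge\theta(a)$.*
2. *If $a\le1/4$ and $n\ge1/a-1$, then*
$$
\overline\Lambda(n;a)\le\Big(1-\frac1n\Big)\frac{(1-a)^2}{a(1+s)^2},\qquad\text{where } s:=\sqrt{a-\frac{1-a}n}.
$$
3. *If $a>1/4$ and $n\ge1/(4a-1)$, then $\overline\Lambda(n;a)=\theta(a)$.*

*Consequently, for fixed $a$, both $L(\mathbf x^\circ)$ and $\overline\Lambda(n;a)$ tend to $\theta(a)$ as $n\to\infty$.*

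Appendix B contains the proof. Parts 2 and 3 are the bounds of [6, Proposition 2] in simplified form, and the limit of $\overline\Lambda(n;a)$ is that of [6, Theorem 3]. Yu and Tan attain the limit with a vector having two nonzero entries, which they prove feasible for large $n$. The vector $\mathbf x^\circ$ replaces theirs, whose feasibility we neither use nor reprove.

### B. Comparisons to Other Proofs

*The original proof.* The dual vector of [6] is supported on two adjacent indices near $\beta n$. To check its feasibility, Yu and Tan need $|K_k(i)|\le K_k(2)$ for all $i\in[2:n-2]$ at those indices $k$. They obtain this for large $n$ from a recurrence, the location of the Krawtchouk roots, a magnitude estimate, and an entropy inequality. They then let $n\to\infty$ and return to finite $n$ by a monotonicity argument.

In (5), the weights $\binom nkx_k^\circ$ are instead proportional to binomial probabilities with parameter $(1+\rho)/2$, which is exactly their optimal $\beta$. Under this averaging, the normalized Krawtchouk values become the powers $(-\rho)^i$. Their Krawtchouk inequality is thereby replaced by $(-\rho)^i\le\rho^2$ for $i\ge2$. Since this does not involve $n$, the limit and the monotonicity argument are no longer needed.

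*Induction on the length.* The explicit bound in [7, Eq. (5)] comes from an induction involving a rescaled Gaussian isoperimetric profile. It improves on Theorem 1 at smaller densities, but it coincides with the weaker bound (1) for $0.21<a<1/4$.

*Characteristic functions.* Ky's inequality [9, Eq. (3.1)], which builds on [8], implies Theorem 1 for $1/16\le a\le1/4$ when applied to $1_A(\mathbf x)-1_A(-\mathbf x)$. Chang's bound $D(A)\ge\frac n2-\ln\frac1a$ [13], [14] covers $a\le1/16$, and (1) covers $a>1/4$. This route gives better numerical bounds for $a<1/4$. However, it combines three separate results, and the first needs trigonometric estimates at two frequencies and a numerical case analysis. Appendix A treats all $a\le1/2$ with one inequality.

## IV. Bounds on Fourier Weights

The Fourier weight bounds in [6, Corollary 1 and Theorem 4] can be read off from the same polynomial.

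**Corollary 1.** *Let $f:\{-1,1\}^n\to\{-1,1\}$ satisfy $|f^{-1}(1)|=a2^n$ with $0<a\le1/2$. Then $\mathbf W_1\le8a^2\varphi(a)$. Moreover, $\mathbf W_m\le4a(1-a)$ for every $m\in[1:n]$, and $\mathbf W_m\le2a$ for every odd $m\in[1:n]$.*

*Proof.* Take $A=f^{-1}(1)$. For $S\ne\emptyset$ we have $\hat f_S=2a\,\mathbb E\prod_{j\in S}X_j$. By (6) in Appendix A, $\mathbf W_m=4a^2Q_m$ for $m\ge1$. Theorem 1 and (7) give $Q_1\le2\varphi(a)$ and $Q_m\le\Pi(1)-Q_0=1/a-1$. For odd $m$, we also have $2Q_m\le\Pi(1)-\Pi(-1)\le1/a$. ∎

## Appendix A: Proof of Theorem 1

Let $\mathbf X,\mathbf Y$ be independent and uniform on $A$. Expanding the product and using independence,
$$
\Pi(z):=\mathbb E\prod_{j=1}^n(1+zX_jY_j)=\sum_{i=0}^nQ_iz^i,
\qquad Q_i=\sum_{|S|=i}\Big(\mathbb E\prod_{j\in S}X_j\Big)^2\ge0. \tag{6}
$$
Directly from the product,
$$
Q_0=1,\qquad Q_1=\mathbb E\sum_{j=1}^nX_jY_j=n-2D(A),\qquad \Pi(1)=2^n\,\mathbb P(\mathbf X=\mathbf Y)=\frac1a. \tag{7}
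$$

Let $0<\rho\le1$. Every factor $1-\rho X_jY_j$ is nonnegative, and $(-\rho)^i\le\rho^2$ for $i\ge2$. Hence
$$
0\le\Pi(-\rho)\le1-\rho Q_1+\rho^2\Big(\frac1a-1-Q_1\Big).
$$
Solving for $Q_1$ gives
$$
n-2D(A)\le\frac{\rho}{a(1+\rho)}+\frac{1-\rho}{\rho}.
$$
If $a\le\frac14$, take $\rho=\frac{\sqrt a}{1-\sqrt a}\le1$, and the right side equals $\frac2{\sqrt a}-2$. If $a>\frac14$, take $\rho=1$, and it equals $\frac1{2a}$. In both cases $n-2D(A)\le2\varphi(a)$. ∎

## Appendix B: Proof of Theorem 2

### A. The Dual Solution

Define $x_0^\circ\ge0$ by formula (5) as well. Setting $y=\frac{1-\rho}2$ and $z=\frac{1+\rho}2$ in (2) gives
$$
\sum_{k=0}^nK_k(i)\,x_k^\circ=\frac{(-\rho)^i}{\rho(1+\rho)},\qquad i\in[0:n].
$$
Since $K_0(i)=1$ for all $i$, it follows that for $i\in[2:n]$,
$$
\sum_{k=1}^n[K_k(i)-K_k(1)]\,x_k^\circ=\frac{(-\rho)^i+\rho}{\rho^2+\rho}\le1.
$$
Thus the nonnegative vector $\mathbf x^\circ$ is feasible. The same identity gives
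$$
L(\mathbf x^\circ)=\frac{x_0^\circ}a-\frac{1-\rho\,(1/a-1)}{\rho(1+\rho)}\ge\frac1{a(1+\rho)}-\frac1\rho=\theta(a),
$$
where the last equality uses (4). This proves part 1.

### B. The Primal Solutions

By (3), any feasible vector for Problem 1 gives an upper bound on $\overline\Lambda(n;a)$. We use vectors of the form $(1,u_1,u_2,0,\dots,0)$.

Substituting $y-z=(y+z)-2z$ and $(y-z)^2=(y+z)^2-4yz$ into (2) shows that
$$
K_k(0)=\binom nk,\qquad K_k(1)=\binom nk-2\binom{n-1}{k-1},\qquad K_k(2)=\binom nk-4\binom{n-2}{k-1}.
$$
Therefore $\sum_iu_iK_k(i)=\binom nk\,p(1-2k/n)$, where
$$
p(t):=1+u_1t+u_2\,\frac{nt^2-1}{n-1}.
$$
Note that $p(1)=1+u_1+u_2$. So the vector is feasible whenever $u_2\ge0$, $p(1)=1/a$, and $p\ge0$ on $[-1,1]$. In that case $\overline\Lambda(n;a)\le u_2$.

*Part 2.* The assumption $n\ge1/a-1$ makes $s$ real. Put $d:=\frac{a+s}{1-a}$, so that $1+d=\frac{1+s}{1-a}$ and
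$$
a(1+d)^2-d^2=\frac{a-s^2}{1-a}=\frac1n .
$$
Choose
$$
u_1=\frac{2d}{d^2+1/n},\qquad u_2=\frac{1-1/n}{d^2+1/n}\geq 0.
$$
Then
$$
p(t)=\frac{(t+d)^2}{d^2+1/n}=\frac{(t+d)^2}{a(1+d)^2},
$$
which is nonnegative and equals $1/a$ at $t=1$. Hence
$$
\overline\Lambda(n;a)\le u_2=\frac{1-1/n}{a(1+d)^2}=\Big(1-\frac1n\Big)\frac{(1-a)^2}{a(1+s)^2}.
$$

*Part 3.* Write $\theta=\theta(a)=\frac1{2a}-1\ge0$, and choose $u_1=1+\theta$ and $u_2=\theta$. Then $p(1)=1/a$ and
$$
p(t)=(1+t)\Big(1+\theta\,\frac{nt-1}{n-1}\Big).
$$
On $[-1,1]$, the second factor is at least $1-\theta\frac{n+1}{n-1}$. This is nonnegative exactly when $n(4a-1)\ge1$. Hence $\overline\Lambda(n;a)\le\theta$, and part 1 gives equality.

Finally, $s\to\sqrt a$ as $n\to\infty$, so the bound in part 2 tends to $(1-\sqrt a)^2/a=\theta(a)$. Together with parts 1 and 3, this gives both limits. ∎

## References

[1] R. Ahlswede and G. O. H. Katona. Contributions to the geometry of Hamming spaces. *Discrete Mathematics*, 17(1):1–22, 1977.

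[2] R. Ahlswede and I. Althöfer. The asymptotic behavior of diameters in the average. *Journal of Combinatorial Theory, Series B*, 61(2):167–177, 1994.

[3] B. Mounits. Lower bounds on the minimum average distance of binary codes. *Discrete Mathematics*, 308(24):6241–6253, 2008.

[4] I. Althöfer and T. Sillke. An "average distance" inequality for large subsets of the cube. *Journal of Combinatorial Theory, Series B*, 56(2):296–301, 1992.

[5] F.-W. Fu, V. K. Wei, and R. W. Yeung. On the minimum average distance of binary codes: Linear programming approach. *Discrete Applied Mathematics*, 111(3):263–281, 2001.

[6] L. Yu and V. Y. F. Tan. An improved linear programming bound on the average distance of a binary code. arXiv:1910.09416, 2019.

[7] L. Yu. On average distance, level-1 Fourier weight, and Chang's lemma. arXiv:2504.02593, 2025 (revised version).

[8] Y. Fang and H. Huang. Average pairwise Hamming distance of a subset in a hypercube. arXiv:2610.40486, 2026.

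[9] Vu Khac Ky. Higher-order noise stability on the Boolean cube. arXiv:2612.24787, 2026.

[10] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29(3):412–426, 2002.

[13] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113(3):399–419, 2002.

[14] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1):173–176, 2014.
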